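# Sharp smoothness thresholds for local minimizers of rank-based curvature penalization in semiparametric additive models

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear components of an additive model can be identified by penalizing the norm of the second derivative of each spline component. For rank regression with SCAD penalties, Yang, Yang and Lu (2019) give consistent identification, the optimal rate and asymptotically normal slopes for the global minimizer at every smoothness $r>1/2$. We determine how far these conclusions extend to local minimizers. For $r\le2$, with their knots and any vanishing tuning parameters, exact local quadratic or local linear iteration from the unpenalized fit declares every nonzero linear component nonlinear, with probability tending to one. We then consider all nonrandom, continuously differentiable concave penalties whose slope tends to zero, with at most $n^\kappa$ knots, $\kappa<1/2$. If $r<2$ and all local minimizers identify the model, then in the worst case one of them has error at least of order $n^{-4r/(5r+10)}$, which is slower than the optimal rate. If $r\le10/11$, its slope also loses the usual normal limit. Both bounds are sharp. For $10/11<r\le2$ and bivariate design densities of smoothness $r$, adding a term of power $2/5$ to SCAD gives identification, this rate and normal slopes at every stationary point.

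**Keywords** Semiparametric additive model · Model identification · Rank regression · Concave penalty · Local minimizer · Lower bound

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the additive model

$$Y=u+\sum_{j=1}^pf_{0j}(X_j)+\varepsilon,\tag{1}$$

where $X\in[0,1]^p$, $Ef_{0j}(X_j)=0$, and $\varepsilon$ is independent of $X$. Each component is zero, linear or nonlinear. Identification means finding out which, so that the linear components can be estimated at the parametric rate.

A function is linear when its second derivative vanishes, and several methods therefore shrink the norm of that derivative. Zhang et al. (2011) did so with smoothing splines, Lian (2012a, b) with regression splines under the squared and quantile losses, and Lian et al. (2015) in high dimensions. Yang et al. (2019) combined the Wilcoxon rank loss with two SCAD penalties. For smoothness $r>1/2$, their theorems give consistent identification, the rate $n^{-r/(2r+1)}$ and asymptotically normal slopes.

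These theorems concern the global minimizer of a nonconvex criterion, while the estimate is computed by a local iteration. In sparse linear models this distinction is largely harmless. Under suitable conditions, local linear approximation reaches the oracle estimate (Zou and Li 2008; Fan et al. 2014). Under restricted strong convexity, all stationary points are accurate, and they recover the support when the signals are strong enough (Loh and Wainwright 2015, 2017). Loh (2017) gives local versions for robust losses. This theory compares the concavity of the penalty with the curvature of the loss in one norm. It does not apply to second derivatives, whose norm is not uniformly comparable with the $L_2$ norm on a growing spline space.

We show that the analogous statements fail for curvature penalties, and we find the exact range in which they can be restored. Fitting pure noise at resolution $J$ lowers the loss by about $J/n$ and produces curvature about $t=J^{5/2}n^{-1/2}$. Noise therefore rewards curvature $t$ by about $n^{-4/5}t^{2/5}$. A penalty that grows more slowly has spurious local minimizers. A penalty that grows this fast can suppress a true oscillation of frequency $J$ and height $J^{-r}$ once $J^{-r-2}\lesssim n^{-4/5}$. Table 1 shows the consequences. To our knowledge, neither the exponent $4r/(5r+10)$ nor the threshold $10/11$ has been found before for this problem.

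**Table 1** What can be guaranteed at all local minimizers, under the conditions of Sect. 3. The last two columns refer to the best admissible tuning under which all local minimizers identify the model

| Smoothness | SCAD identifies | Worst-case rate | Normal slopes |
|---|---|---|---|
| $r>2$ | if $\lambda_2\gg n^{(2-r)/(2r+1)}$ | $n^{-r/(2r+1)}$ | yes |
| $r=2$ | no | $n^{-2/5}$ | yes |
| $10/11<r<2$ | no | exactly $n^{-4r/(5r+10)}$ | yes |
| $1/2<r\le10/11$ | no | no faster than $n^{-4r/(5r+10)}$ | no |

Two ingredients have precedents. The power $2/5$, and the interpolation bound behind it, occur in the rate theory of complexity penalties (van de Geer 2000, 2001). That smoothing bias can spoil a slope estimate goes back to Rice (1986).

Sect. 2 defines the class of estimates. Sect. 3 contains the lower bounds and the matching upper bounds. Sect. 4 shows that a suitable descent algorithm recovers the optimal rate, and Sect. 5 concludes. The proofs are in the Appendix.

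## 2 Rank-based shrinkage with a general curvature penalty

Let $S_j$ consist of the splines of order $q$ on $K$ equal subintervals of $[0,1]$. Constants do not affect the criterion below, so we center by $Ef(X_j)=0$. Let $\mathcal S$ be the space of sums $g(x)=\sum_jg_j(x_j)$ with $g_j\in S_j$, and put $g_0=\sum_jf_{0j}$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product under the law of $X$, and $\|\cdot\|_2$ for the Lebesgue $L_2$ norm. Put $|f|_j=\|f-n^{-1}\sum_if(X_{ij})\|_2$. With $e_i=Y_i-g(X_i)$, define

$$R_n(g)=\frac1{n^2}\sum_{i<l}|e_i-e_l|,\qquad Q_n(g)=R_n(g)+\sum_{j}p_{\lambda_1}(|g_j|_j)+\sum_{j}P_n(\|g_j''\|_2).\tag{2}$$

Here $p_\lambda$ is the SCAD penalty of Fan and Li (2001). Its derivative equals $\lambda$ on $[0,\lambda]$, decreases linearly to zero at $a\lambda$, where $a>2$, and vanishes thereafter. For $P_n=p_{\lambda_2}$, the function $nQ_n$ is the criterion of Yang et al. (2019).

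We call a nonrandom sequence $(K,\lambda_1,P_n)$ *admissible* if

- $K\le n^\kappa$ for some fixed $\kappa<1/2$;
- $P_n$ is concave, nondecreasing and continuously differentiable on $[0,\infty)$, with $P_n(0)=0$;
- $\lambda_1\to0$ and $P_n'(0)\to0$.

For $g\in\mathcal S$, put $a_j=p'_{\lambda_1}(|g_j|_j)$ and $b_j=P_n'(\|g_j''\|_2)$, and define the convex function

$$L_g(f)=R_n(f)+\sum_ja_j|f_j|_j+\sum_jb_j\|f_j''\|_2 .$$

Concavity of the penalties gives

$$Q_n(f)-Q_n(g)\le L_g(f)-L_g(g).\tag{3}$$

A point $g$ is *stationary* if all one-sided directional derivatives $Q_n'(g;v)$ are nonnegative. Since $Q_n'(g;v)=L_g'(g;v)$, this means that $g$ minimizes $L_g$. Every local minimizer is stationary.

A local linear (LLA) update of $g$ is a minimizer of $L_g$. A local quadratic (LQA) update is defined in the same way after replacing $|f_j|_j$ by $|f_j|_j^2/(2|g_j|_j)$, and likewise for the curvature terms. A zero denominator forces the numerator to vanish. In both updates the rank loss is minimized exactly. We write $\check g$ for a minimizer of $R_n$.

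## 3 Theoretical properties

Let $\mathcal N$, $\mathcal L$ and $\mathcal Z$ index the nonlinear, nonzero linear and zero components. We say that $g$ *identifies the model* if its components have these same three types.

Unless stated otherwise, $g_0$ and the law of $X$ may depend on $n$. The index sets, the error density and the constants below are fixed. Hölder order 2 means a Lipschitz first derivative, and similarly for other integer orders.

(A1) The density $\varphi$ of $X$ satisfies $0<c_1\le\varphi\le c_2$ on $[0,1]^p$.

(A2) Each $f_{0j}$ has Hölder norm of order $r>1/2$ at most $c_2$, and $q\ge r+2$.

(A3) For $j\in\mathcal L$, $E|f_{0j}(X_j)|\ge c_1$. For $j\in\mathcal N$, $E|f_{0j}(X_j)-\ell(X_j)|\ge c_1$ for all affine $\ell$.

(A4) The error has a positive density $h$ with finite Fisher information.

(A5) For $j\ne k$, the density $\varphi_{jk}(x,y)$ of $(X_j,X_k)$ has Hölder norm of order $s$ in $x$ at most $c_2$, for every $y$.

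Assumptions (A1), (A2) and (A4) are taken from Yang et al. (2019), and (A3) is automatic for a fixed distribution. Assumption (A5) is needed only where we name it.

Let $H$ be the error distribution function, and put

$$\tau=\int h^2,\qquad\delta_n=n^{-r/(2r+1)},\qquad\rho_n=n^{-4r/(5r+10)},\qquad T_n=K^{5/2}n^{-1/2}.$$

Let $\mathcal A$ be the space of centered, square integrable additive functions of $(X_k)_{k\in\mathcal N}$. Let $\tilde X$ be the centered vector $(X_j)_{j\in\mathcal L}$ minus its projection on $\mathcal A$, and put $\Sigma=E\tilde X\tilde X^T$. The desired behavior of the fitted slopes is

$$\hat\beta-\beta_0=\frac1{2\tau n}\Sigma^{-1}\sum_{i=1}^n\{2H(\varepsilon_i)-1\}\tilde X_i+o_p(n^{-1/2}).\tag{4}$$

This implies $\sqrt{12n}\,\tau\Sigma^{1/2}(\hat\beta-\beta_0)\to N(0,I)$ in distribution. Whenever an $O_p$ or $o_p$ statement concerns a set of estimates, it holds uniformly over that set.

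### 3.1 The SCAD penalty

**Theorem 1** *Assume (A1)–(A4) for a fixed distribution. Let $K\asymp n^{1/(2r+1)}$ and $P_n=p_{\lambda_2}$.*

(i) *There is $c>0$ such that, with probability tending to one, the following holds simultaneously for all $\lambda_1\le c$ and $\lambda_2\le c\min(1,T_n)$. Every LQA or LLA iterate started from $\check g$ satisfies*
$$\|g_j''\|_2\ge cT_n\quad\text{for all }j\in\mathcal L,$$
*and $Q_n$ has a local minimizer with the same property.*

(ii) *Let $r>2$, $\lambda_1,\lambda_2\to0$, $\lambda_1/\delta_n\to\infty$ and $\lambda_2/T_n\to\infty$. With probability tending to one, all stationary points identify the model, and they satisfy $\|g-g_0\|=O_p(\delta_n)$. Under (A5) with $s=2$, they also satisfy (4).*

*Remark 1* Here $T_n\asymp n^{(2-r)/(2r+1)}$, so part (i) covers all vanishing tuning parameters when $r\le2$. For cubic splines, (A2) forces $r\le2$. With cubic splines the iteration thus fails throughout the tuning range of Theorem 2 of Yang et al. (2019), even for analytic components.

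*Remark 2* The proof of that theorem takes all positive eigenvalues of the matrix $(\int B_k''B_l'')$ of B-spline second derivatives to be of order $1/K$. Its diagonal entries are in fact of order $K^3$. This accounts for the factor $K^2$ between $\delta_n$ and $T_n$. Theorem 1 does not contradict their statement about the global minimizer.

### 3.2 Lower bounds for all admissible penalties

The *linear test model* has $X$ uniform on $[0,1]^2$ and $f_{01}(x)=f_{02}(x)=x-1/2$. It already forces a penalty to grow like $t^{2/5}$.

**Theorem 2** *There is $c_0>0$, depending only on $q$, with the following property. Consider the linear test model under (A4), with $q\ge3$ and an admissible tuning. Suppose that some sequence $t_n$ satisfies*

$$\sqrt n\,t_n\to\infty,\qquad\tau t_n\le c_0T_n,\qquad P_n'(t_n)\le c_0n^{-4/5}(\tau t_n)^{-3/5}.$$

*Then, with probability tending to one, $Q_n$ has a local minimizer with $\|g_j''\|_2>t_n$ for $j=1,2$.*

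Our main lower bound shows what it costs to avoid these local minimizers.

**Theorem 3** *Let $1/2<r<2$, $q\ge r+2$ and $B\ge1$, and let $h$ satisfy (A4). There are $\sigma>0$ and a sequence of models $\mathcal M_n$, with $p=2$, $\mathcal N=\{1\}$, $\mathcal L=\{2\}$ and error density $h$, with the following properties. For large $n$ the models satisfy (A1)–(A5) with $s=r$ and constants not depending on $B$. For every admissible tuning and all sufficiently large $n$, at least one of the following holds.*

(a) *In the linear test model with $N(0,\sigma^2)$ errors, with probability at least $0.9$, some local minimizer of $Q_n$ has two nonlinear components.*

(b) *In $\mathcal M_n$, with probability at least $0.9$, some local minimizer $\hat g$ of $Q_n$ satisfies*
$$\|\hat g_1-f_{01}\|\ge B\rho_n .$$
*If $r\le10/11$, then in addition either $\hat g_2$ is nonlinear or its slope satisfies*
$$\hat\beta-\beta_0\ge B\min(\rho_n^2,n^{-2/5})\ge Bn^{-1/2}.$$

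Since $\rho_n/\delta_n\to\infty$ for $r<2$, no admissible choice of knots and penalty guarantees both identification and the optimal rate at all local minimizers. For $r\le10/11$, none guarantees both identification and (4).

### 3.3 A penalty that attains the bounds

Theorem 2 suggests the penalty

$$P_n(t)=p_{\lambda_2}(t)+An^{-4/5}\{(t+\lambda_2)^{2/5}-\lambda_2^{2/5}\},\tag{5}$$

where $A$ is a constant and

$$\max(\lambda_1,\lambda_2)\to0,\qquad\sqrt n\min(\lambda_1,\lambda_2)\to\infty.\tag{6}$$

It satisfies the conditions of Sect. 2, with $P_n'(0)\sim\lambda_2$.

**Theorem 4** *Assume (A1)–(A5) with $10/11<r\le2$ and $s=r$, and let $K\asymp n^{1/(2r+1)}$. There is $A_0=A_0(p,c_1,c_2)$ such that, under (5) and (6) with $A\ge A_0\tau^{-3/5}$,*

(i) *with probability tending to one, all stationary points identify the model;*

(ii) *all stationary points satisfy $\|g_j-f_{0j}\|=O_p(\rho_n)$ for every $j$;*

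(iii) *their slopes satisfy (4).*

*Remark 3* For $t\ge\lambda_2$, the slope of the added term matches the bound of Theorem 2 in its dependence on $n$, $t$ and $\tau$. The rate and the threshold $10/11$ match Theorem 3. At $r=2$ we have $\rho_n=\delta_n$, so the rate is optimal. Choosing $A$ requires only a lower bound on $\tau$.

## 4 Algorithm and tuning parameters

The inaccurate local minimizers of Theorem 3 are too smooth. With the penalty (5), descent from the rough initial fit $\check g$ avoids them.

Step 0: Compute $g^{(0)}=\check g$.

Step 1: Let $g^{(m+1)}$ minimize the convex function $L_{g^{(m)}}$.

Step 2: Repeat Step 1, and take any accumulation point of the iterates.

**Theorem 5** *Assume (A1)–(A5) with $1/2<r\le2$, and either $s=r>10/11$ or $s=2$. Choose $K$ and the penalty as in Theorem 4, and suppose also that $\max(\lambda_1,\lambda_2)=O(\delta_n)$. Then conclusions (i)–(iii) of Theorem 4, with $\delta_n$ in place of $\rho_n$, hold for all stationary points with $Q_n(g)\le Q_n(\check g)$. With probability tending to one, the algorithm has accumulation points and all of them are of this kind.*

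*Remark 4* The choice $\lambda_1=\lambda_2=n^{-1/2}\log n$ is allowed for every such $r$. Yang et al. (2019) require both parameters to be of larger order than $\delta_n$.

## 5 Concluding remarks

For the criterion (2), identification and the optimal rate can be guaranteed at all local minimizers exactly when $r\ge2$. Identification and normal slopes can be guaranteed exactly when $r>10/11$. These statements refer to admissible tuning and to the worst case under (A1)–(A5) with $s=\min(r,2)$.

The lower bounds concern curvature penalties. They do not apply to methods that penalize the $L_2$ size of the nonlinear part, such as that of Huang et al. (2012). We have not determined the exact rate for $r\le10/11$. Nor have we analyzed the further reweighted least squares approximation of the rank loss used by Yang et al. (2019).

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $K\le n^\kappa$ with $\kappa<1/2$. Put

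$$\Delta=g-g_0,\qquad\eta_n=\frac{K\log n}n=o(n^{-1/2}),\qquad W_n(v)=\frac1n\sum_i\{2H(\varepsilon_i)-1\}v(X_i).$$

We first collect some standard facts.

*Norms.* By (A1) and integration over the other coordinates, centered additive functions satisfy (compare Stone 1985)

$$\sum_j\|g_j\|\le C\|g\|,\qquad\sum_jE|g_j|\le CE|g|.\tag{7}$$

In particular $\mathcal A$ is closed, and the eigenvalues of $\Sigma$ are bounded away from zero. For $g\in\mathcal S$, the inverse inequalities for piecewise polynomials give

$$\|g\|_\infty\le C\sqrt K\|g\|,\qquad\|g\|\le C\sqrt K\,E|g|,\qquad\|g_j''\|_2\le CK^2\|g\|.\tag{8}$$

Expansion in an orthonormal basis shows that $\sup_{\mathcal S}|W_n(g)|/\|g\|$ has mean at most $C\sqrt{K/n}$. The same holds for sample means and Rademacher averages. Hence $|f|_j\asymp\|f\|$ on $S_j$ with probability tending to one.

If $f''\in L_2$, then $f$ is within $\|f''\|_2$ of an affine function in supremum norm, and

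$$\|f\|_\infty\le C(\|f\|_2+\|f\|_2^{3/4}\|f''\|_2^{1/4}).\tag{9}$$

If $\gamma$ is orthogonal to affine functions on each interval of a partition of mesh at most $C/J$, Taylor's formula gives

$$\Big|\int f\gamma\Big|\le CJ^{-2}\|f''\|_2\|\gamma\|_\infty.\tag{10}$$

*Approximation.* For integers $J\le K$, let $I_J$ apply the local spline quasi-interpolant on $J$ intervals, then the one on $K$ intervals, and then center (De Boor 2001). This linear operator is uniformly bounded in supremum norm and reproduces centered affine functions. If $f$ is centered and has Hölder norm of order $s\le q$ at most one, then

$$\|f-I_Jf\|_\infty\le CJ^{-s},\qquad\|(I_Jf)''\|_\infty\le CJ^{(2-s)_+}.\tag{11}$$

Put $g^*_J=\sum_jI_Jf_{0j}$. Its components outside $\mathcal N$ equal the true ones.

*The loss.* Let $(X',\varepsilon')$ be an independent copy of $(X,\varepsilon)$, and put
$$\Psi(t)=E\{|\varepsilon-\varepsilon'-t|-|\varepsilon-\varepsilon'|\}.$$
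This function is even, and $\Psi''(t)=2\int h(x+t)h(x)\,dx$. By (A4), $\Psi''$ is positive, bounded and Lipschitz, with $\Psi''(0)=2\tau$. Moreover,

$$E\{R_n(g)-R_n(g_0)\}=\frac{n-1}{2n}E\Psi(\Delta(X)-\Delta(X')).\tag{12}$$

For nonrandom $g^\circ$, let $\nu_n(d)$ be $R_n(g^\circ+d)-R_n(g^\circ)$ minus its mean. A U-statistic of order two is an average of means of $m=\lfloor n/2\rfloor$ independent terms (Hoeffding 1963). Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) therefore give, with Rademacher signs $\xi_i$,

$$E\sup_{d\in\mathcal D}|\nu_n(d)|\le CE\sup_{d\in\mathcal D}\Big|\frac1m\sum_{i\le m}\xi_id(X_i)\Big|.\tag{13}$$

The lemmas below assume (A1)–(A4).

**Lemma 1** *With probability tending to one, all $g,v\in\mathcal S$ with $\|\Delta\|\le1$ satisfy*
$$|R_n'(g;v)-2\tau\langle\Delta,v\rangle+W_n(v)|\le C\|v\|_\infty(\|\Delta\|^2+\eta_n).$$

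*Proof* We may take $\|v\|_\infty=1$. By convexity, $R_n'(g;v)$ lies between the quotients $\{R_n(g+tv)-R_n(g)\}/t$ for $t=\pm1/n$. These change by $O(1/n)$ when $g$ and $v$ change by $n^{-2}$ in supremum norm. By (8), it suffices to treat the quotients on a net with at most $\exp(CK\log n)$ points.

Each quotient is $(n-1)/n$ times a U-statistic with a kernel $k$ bounded by one. Since $|\Psi'(y)-2\tau y|\le Cy^2$,
$$Ek=2\tau\langle\Delta,v\rangle+O(\|\Delta\|^2+n^{-1}).$$
Write $D=v(x)-v(X')$. Twice the conditional mean of $k$, given one observation $(x,\varepsilon)$, is
$$-E_{X'}\Big[D\int_0^1\{2H(\varepsilon-\Delta(x)+\Delta(X')-ytD)-1\}\,dy\Big].$$
This equals $-\{2H(\varepsilon)-1\}v(x)$ plus a remainder bounded by $C\min\{1,|\Delta(x)|+\|\Delta\|+n^{-1}\}$. By Bernstein's inequality and a union bound, the centered sample mean of the remainder is at most $C(\|\Delta\|\sqrt{\eta_n}+\eta_n)$ on the whole net, with probability tending to one.

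A degenerate U-statistic $U$ of order two with a bounded kernel satisfies $\Pr(n|U|>x)\le Ce^{-cx}$ (Arcones and Giné 1993, Proposition 2.3). So the degenerate term of the Hoeffding decomposition is at most $C\eta_n$ on the net, with probability tending to one. Adding the terms proves the lemma. □

**Lemma 2** *Let $\xi_i$ be independent and centered, with $|\xi_i|\le1$, and independent of the covariates. There is $\zeta_n\ge0$ with $E\zeta_n\le C$ such that, for all $j$ and all $f$ with $f''\in L_2$,*
$$\Big|n^{-1/2}\sum_i\xi_if(X_{ij})\Big|\le C\|f\|_2^{3/4}\|f''\|_2^{1/4}+\zeta_n\|f\|_2 .$$
*The constants depend only on $p$ and $c_2$.*

*Proof* Fix $j$ and call the linear functional $V$. Let $\Pi_m$ be the $L_2[0,1]$ projection on the piecewise affine functions with $2^m$ equal pieces. Its kernel satisfies $|k_m|\le C2^m$ and $\iint k_m^2=2^{m+1}$. The squared norm of $V$ on the range of $\Pi_m$ is
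$$n^{-1}\sum_{i,l}\xi_i\xi_lk_m(X_{ij},X_{lj}).$$
The diagonal part is at most $C2^m$. The off-diagonal part $O_m$ has $EO_m^2\le C2^m$. Thus $\zeta=\sum_m2^{-3m/2}O_m^2$ has bounded mean, and $|O_m|\le\zeta^{1/2}2^{3m/4}\le2^m+\zeta^2$. The norm of $V$ on the range of $\Pi_m$ is therefore at most $C2^{m/2}+\zeta$.

The expansion $f=\Pi_mf+\sum_{l>m}(\Pi_l-\Pi_{l-1})f$ converges uniformly, and $\|(\Pi_l-\Pi_{l-1})f\|_2\le C4^{-l}\|f''\|_2$. Hence
$$|V(f)|\le C(2^{m/2}+\zeta)(\|f\|_2+4^{-m}\|f''\|_2).$$
Take the least $m\ge0$ with $4^{-m}\|f''\|_2\le\|f\|_2$. □

**Lemma 3** *Let $e_n\ge c\sqrt{K/n}$ with $Ke_n^2\to0$. Let $g^*\in\mathcal S$ satisfy $\|g^*-g_0\|=O(e_n)$, and let $0\le\gamma_n=O_p(e_n^2)$. Then*
$$\sup\{\|g-g_0\|:g\in\mathcal S,\ R_n(g)\le R_n(g^*)+\gamma_n\}=O_p(e_n).$$
*In particular, $R_n$ has bounded sublevel sets with probability tending to one.*

*Proof* Fix $M$ and let $\|d\|=Me_n$. Integrate Lemma 1 from $g^*$ to $g^*+d$. By (8), the remainder is $O\{\sqrt Ke_n(e_n^2+\eta_n)\}=o(e_n^2)$. So, uniformly in $d$,
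$$R_n(g^*+d)-R_n(g^*)\ge e_n^2\{\tau M^2-M\,O_p(1)-o(1)\},$$
where the $O_p(1)$ term does not depend on $M$. For large $M$ this exceeds $\gamma_n$ with probability arbitrarily close to one. The sublevel set is convex and contains $g^*$, so it lies inside the sphere. Finally, if one nonempty sublevel set of a finite convex function is bounded, all are. □

**Lemma 4** *Suppose the tuning is admissible and $K\to\infty$. With probability tending to one, every stationary point has $|g_j|_j\ge c$, and hence $a_j=0$, for $j\notin\mathcal Z$, and has $\|g_k''\|_2\ge c$ for $k\in\mathcal N$.*

*Proof* Take $g^*=g_J^*$ with $J\to\infty$ so slowly that $P_n'(0)J^2\to0$. Every stationary point satisfies
$$R_n(g)\le L_g(g)\le L_g(g^*)\le R_n(g^*)+o_p(1).$$
Fix $\epsilon>0$, and consider $d\in\mathcal S$ with $E|d|=\epsilon$. By (12) and Jensen's inequality, the mean of $R_n(g^*+d)-R_n(g^*)$ is at least $\Psi(\epsilon)/2-o(1)$. By (8) and (13), $\sup|\nu_n(d)|=O_p(K/\sqrt n)=o_p(1)$ over these $d$. Convexity gives $E|\Delta|=o_p(1)$ uniformly over the stationary points. Now use (7) and (A3). □

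The next lemma provides a direction in which the noise rewards curvature.

**Lemma 5** *Let the law of $X$ be fixed and $j\in\mathcal L$. Let $J=K/m\to\infty$, where $m=m_n$ is a positive integer. There are a random $v\in S_j$ and numbers $\omega_n\to0$ such that*
$$\|v\|_\infty\le C,\qquad\|v''\|_2\le CJ^2,\qquad\Pr\{W_n(v)\ge c\sqrt{J/n}\}\to1,$$
$$|\langle\Delta,v\rangle|\le CJ^{-2}\|g_j''\|_2+\omega_n\|\Delta\|\quad\text{for all }g\in\mathcal S.$$
*If $X$ is uniform, then $\omega_n=0$ and the constants depend only on $q$.*

*Proof* Let $B_q$ be the cardinal B-spline of order $q$, and put $\psi(x)=B_q(x)-2B_q(x-1)+B_q(x-2)$. This function is supported on $[0,q+2]$ and is orthogonal to affine functions. The functions
$$\psi_l(x_j)=\psi(Jx_j-(q+2)(l-1)),\qquad1\le l\le J/(q+2),$$
are splines on the given knots, and their supports do not overlap. Put $v_0=\sum_l\operatorname{sgn}\{W_n(\psi_l)\}\psi_l$ and $v=v_0-\int v_0\varphi$. The first two bounds are immediate.

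We have $EW_n(\psi_l)^2\asymp(nJ)^{-1}$ and $EW_n(\psi_l)^4\le C(nJ)^{-2}$. Hölder's inequality gives $E|W_n(\psi_l)|\ge c(nJ)^{-1/2}$. Thus $W_n(v_0)=\sum_l|W_n(\psi_l)|$ has mean at least $c\sqrt{J/n}$. Changing one observation changes it by at most $C/n$, so its variance is at most $C/n$. Also $W_n(v)-W_n(v_0)=O_p(n^{-1/2})$. This proves the third claim.

Partition $[0,1]$ into the supports of the $\psi_l$ and one remaining interval. Let $\bar\varphi$ be $\varphi$ averaged in $x_j$ over these intervals. Then $\|\varphi-\bar\varphi\|_2\to0$, and
$$\langle\Delta,v\rangle=\int\Delta v_0\bar\varphi+\int\Delta v_0(\varphi-\bar\varphi).$$
Apply (10) in the variable $x_j$ to the first integral, and the Cauchy–Schwarz inequality to the second. □

For the upper bounds we project out the nonlinear components. Let $\mathcal S_0$ be the sum of the $S_j$ with $j\notin\mathcal N$. For $v\in\mathcal S_0$, let $w=\sum_{k\in\mathcal N}w_k$ be its projection on $\mathcal A$, and put $\tilde w=\sum_kI_Jw_k$. For a stationary point $g$, put
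$$U=\sum_{j\notin\mathcal N}(g_j-f_{0j})\in\mathcal S_0,\qquad\Omega(f)=\sum_{j\notin\mathcal N}(a_j|f_j|_j+b_j\|f_j''\|_2).$$

**Lemma 6** *Assume (A5) with $s\le2$. Consider a set of stationary points on which $\|\Delta\|=O_p(e_n)$ and, with probability tending to one, $a_j=0$ for $j\notin\mathcal Z$ and $b_k\le Cn^{-4/5}$ for $k\in\mathcal N$. Suppose that integers $J\le K$ satisfy $J\to\infty$ and*

$$e_n^2+e_nJ^{-s}+n^{-4/5}J^{2-s}=o(n^{-1/2}).\tag{14}$$

*Then, uniformly in $g$ and $v\in\mathcal S_0$, we have $|W_n(\tilde w)|\le O_p(n^{-1/2})\|v\|$ and*

$$-\Omega'(g;v)\le2\tau\langle U,v-w\rangle-W_n(v)+W_n(\tilde w)+o_p(n^{-1/2})\|v\|_\infty.\tag{15}$$

*Those points of the set that identify the model satisfy (4).*

*Proof* The normal equations read $w_k=E(v-\sum_{l\ne k}w_l\mid X_k)$. So $w_k$ is a sum of fewer than $p$ terms
$$\int\frac{\varphi_{kl}(\cdot,y)}{\varphi_k(\cdot)}z_l(y)\,dy,$$
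where $\varphi_k$ is the marginal density and $\|z_l\|_2\le C\|v\|$ by (7). By (A5), $w_k$ has Hölder norm of order $s$ at most $C\|v\|$.

The integral $\int W_n\{I_J(\varphi_{kl}(\cdot,y)/\varphi_k)\}^2dy$ does not involve $v$ and has mean at most $C/n$. The Cauchy–Schwarz inequality gives the bound on $W_n(\tilde w)$.

Stationarity in the direction $v-\tilde w$ gives
$$-\Omega'(g;v)\le R_n'(g;v-\tilde w)+\sum_{k\in\mathcal N}b_k\|\tilde w_k''\|_2 .$$
By (11), the sum is at most $Cn^{-4/5}J^{2-s}\|v\|$. Since $\Delta-U\in\mathcal A$,
$$\langle\Delta,v-\tilde w\rangle=\langle U,v-w\rangle+O(\|\Delta\|J^{-s}\|v\|).$$
Lemma 1 and (14) now give (15).

Suppose that $g$ identifies the model. Take $v=\pm(x_j-EX_j)$ for $j\in\mathcal L$, so that $\Omega'(g;v)=0$. Here $w$ is nonrandom and $\|w-\tilde w\|\to0$, so $W_n(w-\tilde w)=o_p(n^{-1/2})$. The two signs in (15) yield $2\tau\Sigma(\hat\beta-\beta_0)=W_n(\tilde X)+o_p(n^{-1/2})$, which is (4). □

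*Proof of Theorem 1* (i) Call $g$ *free* if it minimizes $R_n$ plus some nonnegative, possibly infinite, function of $(g_j)_{j\in\mathcal Z}$ that vanishes at zero. In particular $\check g$ is free.

Every free point satisfies $R_n(g)\le R_n(g_K^*)$, so Lemma 3 gives $\|\Delta\|=O_p(\delta_n)$ uniformly. It also satisfies $R_n'(g;v)\ge0$ for $v\in S_j$, $j\in\mathcal L$. Lemma 1 and Lemma 5 with $J=K$ then give
$$c\sqrt{K/n}\le CK^{-2}\|g_j''\|_2+o_p(\delta_n),\qquad j\in\mathcal L.$$
Recall that $\delta_n\asymp\sqrt{K/n}$. Together with (A3), this shows that for some $c_*>0$, with probability tending to one, all free points lie in the interior of
$$\mathcal C=\{g:\ |g_j|_j\ge c_*\ (j\notin\mathcal Z),\ \ \|g_j''\|_2\ge c_*\ (j\in\mathcal N),\ \ \|g_j''\|_2\ge c_*T_n\ (j\in\mathcal L)\}.$$

Let $a\lambda_1\le c_*$ and $a\lambda_2\le c_*\min(1,T_n)$. At any point of $\mathcal C$ we have $a_j=b_j=0$ for $j\notin\mathcal Z$, so its LQA and LLA updates are free. By induction all iterates lie in $\mathcal C$.

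By Lemma 3, $Q_n$ attains its minimum on $\mathcal C$. An LLA update of a minimizer lies in the interior of $\mathcal C$, and by (3) it is again a minimizer on $\mathcal C$. It is therefore a local minimizer of $Q_n$.

(ii) By Lemma 4, every stationary point has $a_j=0$ for $j\notin\mathcal Z$ and $b_k=0$ for $k\in\mathcal N$. Hence $R_n(g)\le L_g(g_K^*)=R_n(g_K^*)$, and Lemma 3 gives $\|\Delta\|=O_p(\delta_n)$.

By (8), $\|g_j''\|_2=O_p(T_n)$ for $j\notin\mathcal N$, so $b_j=\lambda_2$ for these $j$. Likewise $a_j=\lambda_1$ for $j\in\mathcal Z$. Lemma 1 and (8) give $|R_n'(g;v)|\le O_p(\delta_n)\|v\|$ on $\mathcal S$.

For $j\in\mathcal Z$, use stationarity in the direction $-g_j$. For $j\in\mathcal L$, use the direction $\ell_j-g_j$, where $\ell_j$ is the projection of $g_j$ on the linear functions. We obtain, respectively,
$$\lambda_1|g_j|_j\le O_p(\delta_n)\|g_j\|,\qquad\lambda_2\|g_j''\|_2\le O_p(\delta_n)\|g_j''\|_2 .$$
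With probability tending to one, these force $g_j=0$ and $g_j''=0$. Finally, Lemma 6 applies with $e_n=\delta_n$, $s=2$ and $J=K$. □

*Proof of Theorem 2* Let $g$ minimize $R_n(f)+\sum_jb_j\|f_j''\|_2$ for any weights $0\le b_j\le P_n'(t_n)$. Since $g_0\in\mathcal S$ is linear, $R_n(g)\le R_n(g_0)$. By Lemma 3, $\|\Delta\|^2=O_p(K/n)=o_p(n^{-1/2})$, uniformly in the weights.

Put $J_0=M(n\tau^2t_n^2)^{1/5}$, which tends to infinity. If $c_0\le M^{-5/2}$, then $J_0\le K$, and $J=K/\lfloor K/J_0\rfloor$ lies in $[J_0,2J_0]$. The direction $v$ of Lemma 5 satisfies $R_n'(g;v)+b_j\|v''\|_2\ge0$. So Lemma 1 gives
$$c\sqrt{J/n}\le C\tau J^{-2}\|g_j''\|_2+Cb_jJ^2+o_p(n^{-1/2}),$$
where $c$ and $C$ depend only on $q$.

If $\|g_j''\|_2\le t_n$, dividing by $\sqrt{J/n}$ gives
$$c\le CM^{-5/2}+Cc_0(2M)^{3/2}+o_p(1).$$
Choose $M$ large and then $c_0$ small, so that this fails with probability tending to one.

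Thus, for a small $c_*>0$, LLA updates map the closed set $\{g:|g_j|_j\ge c_*,\ \|g_j''\|_2\ge t_n,\ j=1,2\}$ to points where all four inequalities are strict. As in the proof of Theorem 1(i), one such point is a local minimizer. □

*Proof of Theorem 3* **Step 1: the models.** Fix $M\ge2B$ with $M^2\ge2(B+6/\tau)$, and put
$$J=\lfloor(M\rho_n)^{-1/r}\rfloor,\qquad\alpha=J^{-r},\qquad\alpha'=\alpha\min(1,n^{-2/5}\rho_n^{-2}).$$
Then

$$\alpha\sim M\rho_n,\qquad\alpha J^{-2}\sim M^{1+2/r}n^{-4/5},\qquad\alpha\alpha'\sim M^2\min(\rho_n^2,n^{-2/5}).\tag{16}$$

Let $\chi(x)=\cos(2\pi Jx)$, $F(x)=x^2-1/3$ and $\ell(x)=x-1/2$. Define $\mathcal M_n$ by
$$\varphi(x_1,x_2)=1+2\alpha'\chi(x_1)\ell(x_2),\qquad f_{01}=F+\alpha\chi,\qquad f_{02}=\ell.$$
Both marginals are uniform. The function $\alpha\chi$ has bounded Hölder norm of order $r$, and $\alpha'\le\alpha\to0$. So (A1)–(A5) hold as claimed.

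Put $g^\circ=F(x_1)+\ell(x_2)\in\mathcal S$, and note that $\|F''\|_2=2$. Write $d=g-g^\circ$ and consider the compact set
$$\mathcal C=\{g\in\mathcal S:\ \|d\|\le\epsilon_0,\ \|g_1''\|_2\le3,\ \|g_2''\|_2\le3\}.$$
Choose the constant $\epsilon_0\le1$ so small that on $\mathcal C$ we have $\|g_j\|\ge c$ and, by (9), $\|d\|_\infty\le1$. With probability tending to one, the first penalty in (2) is constant on $\mathcal C$.

**Step 2: the loss cannot decrease much on $\mathcal C$.** Let $\gamma(x)=E\Psi'(\alpha\chi(X_1')-\alpha\chi(x))$. By (12), the oddness of $\Psi'$ and the strong convexity of $\Psi$ on bounded sets,
$$E\{R_n(g)-R_n(g^\circ)\}\ge c\|d\|^2-|E\gamma(X_1)d(X)|.$$
We have $\|\gamma\|_\infty\le C\alpha$ and $\int\gamma=0$. Moreover, $\gamma$ has period $1/J$ and is symmetric about the midpoint of each interval $[(l-1)/J,l/J]$. It is therefore orthogonal to affine functions on each of these intervals. By (10) and the form of $\varphi$,
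$$|E\gamma(X_1)d_1(X_1)|\le C\alpha J^{-2},\qquad|E\gamma(X_1)d_2(X_2)|\le C\alpha\alpha'\|d\|.$$

Let $V(t)$ be the supremum of $|\nu_n(d)|$ over $g\in\mathcal C$ with $\|d\|\le t$. By (13) and Lemma 2, $EV(t)\le Cn^{-1/2}t^{3/4}$. Hence $Z_n=n^{4/5}\sum_{l\ge0}2^{-l}V(2^ln^{-2/5})$ has bounded mean, and on $\mathcal C$
$$|\nu_n(d)|\le Z_n(n^{-4/5}+2n^{-2/5}\|d\|).$$
Combine these bounds with (16) and Markov's inequality. There is a constant $\Lambda$, not depending on the tuning, such that with probability at least $0.95$

$$R_n(g)-R_n(g^\circ)\ge c\|d\|^2-\Lambda n^{-4/5}\quad\text{for all }g\in\mathcal C.\tag{17}$$

**Step 3: the dichotomy.** Work on the event (17). If $g\in\mathcal C$ and $Q_n(g)\le Q_n(g^\circ)$, then

$$c\|d\|^2\le\Lambda n^{-4/5}+2P_n'(0)\to0.\tag{18}$$

So the minimum of $Q_n$ on $\mathcal C$ is not attained where $\|d\|=\epsilon_0$.

Suppose next that $\|g_j''\|_2=3$ for some $j$. Then $\|d_j''\|_2\ge1$, so $\|d\|\ge cK^{-2}$ by (8). Also, the total curvature penalty of $g$ exceeds that of $g^\circ$ by at least $P_n(3)-P_n(2)\ge P_n'(3)$. Hence, for a constant $c_3>0$,

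$$Q_n(g)-Q_n(g^\circ)\ge c_3K^{-4}+P_n'(3)-\Lambda n^{-4/5}.\tag{19}$$

The right side is nonrandom. Divide the sample sizes into two classes according to its sign.

If it is not positive, then $P_n'(3)\le\Lambda n^{-4/5}$ and $T_n\ge(c_3/\Lambda)^{5/8}$. For $N(0,\sigma^2)$ errors the value of $\tau$ is $(2\sqrt\pi\sigma)^{-1}$. So for a large $\sigma$, depending only on $\Lambda$, $c_3$ and $c_0$, Theorem 2 applies along these $n$ with $t_n=3$. This gives (a).

If it is positive, a minimizer $\hat g$ of $Q_n$ on $\mathcal C$ lies in the interior, so it is a local minimizer. Write $\hat d=\hat g-g^\circ$. Since $r<2$, we have $J^{-2}=o(\alpha)$. By (10), for large $n$,
$$\|\hat g_1-f_{01}\|\ge\sqrt2\,\Big|\int(\hat d_1-\alpha\chi)\chi\Big|\ge\frac\alpha{\sqrt2}-CJ^{-2}\ge B\rho_n .$$

**Step 4: the slope.** Remain in the second case, and suppose that $\hat g_2=(1+\theta)\ell$, so that $\theta=\hat\beta-\beta_0$. Both penalties are locally constant in the directions $\pm\ell(x_2)$. Hence $R_n'(\hat g;\pm\ell)\ge0$.

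By (9) and (18), $\|\hat d\|_\infty\le\epsilon_n$ for some nonrandom $\epsilon_n\to0$. We claim that, uniformly over $g\in\mathcal C$ with $\|d\|_\infty\le\epsilon_n$,

$$R_n'(g;\pm\ell)=\pm\big[E\{\Gamma(\Delta(X))\ell(X_2)\}-W_n(\ell)\big]+o_p(n^{-1/2}),\tag{20}$$

where $\Gamma(y)=E\Psi'(y-\Delta(X'))$.

The left side is $(n-1)/n$ times a U-statistic. Its bounded kernel $k_g$ equals $\mp\frac12\{\ell(x_2)-\ell(x_2')\}\operatorname{sgn}(e-e')$ when the residuals $e$ and $e'$ differ, and its mean is $\pm E\{\Gamma(\Delta)\ell\}$. Moving $g$ by $\epsilon^2$ in supremum norm can change $k_g$ only where $|e-e'|\le2\epsilon^2$, an event of probability at most $C\epsilon^2$.

A bounded set in the Sobolev space $W_2^2[0,1]$ has supremum-norm entropy $O(\epsilon^{-1/2})$ (Birman and Solomjak 1967). The functions $k_g-k_{g_0}$ therefore have $L_2$ bracketing entropy $O(1/\epsilon)$, and their $L_2$ norms tend to zero uniformly. For a uniformly bounded class with this entropy and $L_2$ radius less than $\delta$, the expected supremum of the empirical process of $m$ observations is at most $C\{\sqrt\delta+(\delta\sqrt m)^{-1}\}$ (van der Vaart and Wellner 1996, Lemma 3.4.2). Let $\delta\to0$ slowly and use Hoeffding's representation. The centered U-statistics of $k_g-k_{g_0}$ are then uniformly $o_p(n^{-1/2})$. The U-statistic of $k_{g_0}$ is $\mp W_n(\ell)+O_p(1/n)$, which proves (20).

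It remains to evaluate the mean in (20) at $\Delta=\hat d_1-\alpha\chi+\theta\ell$. The function $\Gamma'$ is bounded and Lipschitz, and it equals $2\tau+o(1)$ at all arguments that occur. Since $E\{\ell(X_2)\mid X_1\}=\alpha'\chi(X_1)/6$,
$$E\{\Gamma(\Delta)\ell\}=\{2\tau+o(1)\}\frac\theta{12}+\frac{\alpha'}6\int\Gamma(\hat d_1-\alpha\chi)\chi .$$
The last integral equals $\int\Gamma(\hat d_1)\chi-\{\tau+o(1)\}\alpha$. The norms $\|\hat d_1'\|_\infty$ and $\|\hat d_1''\|_2$ are bounded, and hence so is $\|(\Gamma\circ\hat d_1)''\|_2$. By (10), $\int\Gamma(\hat d_1)\chi=O(J^{-2})=o(\alpha)$. The two signs in (20) now give
$$\theta=\{1+o(1)\}\alpha\alpha'+\frac6\tau W_n(\ell)+o_p(n^{-1/2}).$$

The middle term has variance $1/(n\tau^2)$. By Chebyshev's inequality, it is at most $5/(\tau\sqrt n)$ in absolute value with probability at least $0.96$. If $r\le10/11$, then $\rho_n^2\ge n^{-1/2}$. By (16) and the choice of $M$, we get $\theta\ge B\min(\rho_n^2,n^{-2/5})$. The excluded events have total probability at most $0.09+o(1)$, so (b) holds. □

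*Proof of Theorem 4* By Lemma 4 and (5), with probability tending to one every stationary point has $a_j=0$ for $j\notin\mathcal Z$ and $b_k\le Cn^{-4/5}$ for $k\in\mathcal N$. Since $r\le2$, we can choose $J\le K$ with $J\asymp\rho_n^{-1/r}$. Then (11) gives
$$R_n(g)\le L_g(g_J^*)\le R_n(g_J^*)+Cn^{-4/5}J^{2-r}\le R_n(g_J^*)+C\rho_n^2 .$$
Since $r>10/11$, we have $\rho_n^2=o(n^{-1/2})$. Lemma 3 with $e_n=\rho_n$, together with (7), proves (ii). All three terms in (14) are of order $\rho_n^2$, so Lemma 6 applies.

Put $t=\max_{j\notin\mathcal N}\|g_j''\|_2$ and take $v=-U$ in (15). The left side equals $\Omega(g)$, which is at least $tP_n'(t)$. By (7),
$$\langle U,v-w\rangle=-\|v-w\|^2\le-c\|U\|^2 .$$
Lemma 2 and (9) give, with probability tending to one,
$$c\tau\|U\|^2+tP_n'(t)\le Cn^{-1/2}\|U\|^{3/4}t^{1/4}+O_p(n^{-1/2})\|U\|,$$
where $c$ and $C$ depend only on $p$, $c_1$ and $c_2$. By Young's inequality,

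$$\frac{c\tau}2\|U\|^2+tP_n'(t)\le C_1\tau^{-3/5}n^{-4/5}t^{2/5}+O_p(n^{-1}).\tag{21}$$

Set $A_0=8C_1$. If $t\ge\lambda_2$, then $tP_n'(t)\ge(A/4)n^{-4/5}t^{2/5}$. In that case (21) gives $(\sqrt n\lambda_2)^{2/5}\le O_p(1)$, an event whose probability tends to zero by (6).

We may therefore assume that $t<\lambda_2$, so that $b_j\ge\lambda_2$ for all $j\notin\mathcal N$. With $x=\sqrt n\,t$, inequality (21) gives $\sqrt n\lambda_2x\le Cx^{2/5}+O_p(1)$. Hence $x=O_p(1)$, and (21) gives $\|U\|=O_p(n^{-1/2})$. By (6), $a_j=\lambda_1$ for $j\in\mathcal Z$ with probability tending to one.

For $v\in S_j$ with $j\notin\mathcal N$, inequality (15), Lemma 2 and (9) now give
$$-\Omega'(g;v)\le O_p(n^{-1/2})(\|v\|+\|v''\|_2).$$
Use the two directions from the proof of Theorem 1(ii). They yield
$$\lambda_1|g_j|_j+\lambda_2\|g_j''\|_2\le O_p(n^{-1/2})(\|g_j\|+\|g_j''\|_2),\qquad j\in\mathcal Z,$$
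$$\lambda_2\|g_j''\|_2\le O_p(n^{-1/2})\|g_j''\|_2,\qquad j\in\mathcal L.$$
By (6), with probability tending to one, $g_j=0$ on $\mathcal Z$ and $g_j''=0$ on $\mathcal L$. With Lemma 4 this proves (i), and Lemma 6 gives (iii). □

*Proof of Theorem 5* Lemma 3 gives $\|\check g-g_0\|=O_p(\delta_n)$. By (8) and (11),
$$\|\check g_j''\|_2\le CK^{2-r}+CK^2\|\check g-g_K^*\|=O_p(T_n).$$
We also have $p_\lambda\le(a+1)\lambda^2/2$ and $n^{-4/5}T_n^{2/5}=K/n$. So the total penalty of $\check g$ is $O_p(\delta_n^2)$. Every $g$ with $Q_n(g)\le Q_n(\check g)$ therefore satisfies $R_n(g)\le R_n(g_K^*)+O_p(\delta_n^2)$, and Lemma 3 gives $\|\Delta\|=O_p(\delta_n)$.

If $s=r>10/11$, identification and (4) follow from Theorem 4. If $s=2$, then (14) holds with $e_n=\delta_n$ and $J=K$. Lemma 4 supplies the other conditions of Lemma 6, and the proof of Theorem 4 applies unchanged from its second paragraph on.

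Finally, (3) shows that $Q_n(g^{(m)})$ is nonincreasing, so by Lemma 3 the iterates are bounded with probability tending to one. For every $f\in\mathcal S$,
$$Q_n(g^{(m+1)})-Q_n(g^{(m)})\le L_{g^{(m)}}(f)-L_{g^{(m)}}(g^{(m)}).$$
The left side tends to zero as $m\to\infty$, and $L_g(f)$ is jointly continuous in $g$ and $f$. Hence every accumulation point $\bar g$ minimizes $L_{\bar g}$. It is thus stationary, and $Q_n(\bar g)\le Q_n(\check g)$. □
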